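# Inter-Coder Agreement under Item-Dependent Guessing: Identification in a Multiplicative Coder Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based measures of inter-coder reliability assume that a coder either recognizes the true category of an item or guesses. The guessing distribution is usually taken to be the same for all items, because otherwise, as Schuster observed for identical coders, any ratings could be explained by guessing alone.

We show that differences between coders remove this obstacle. Every item may have its own guessing distribution, with an unspecified joint law of this distribution and the true category. We assume that coders act independently given the item, and that the probability of each error is a coder factor times an item factor. For generic parameters, the ratings of six coders then determine the prevalences and all confusion matrices, without label switching, for up to 100 categories. In general, $R\ge6$ coders generically suffice for $m\le (R-1)!-(R-1)(R-2)$ categories, whereas $R$ coders do not suffice for $m\ge(R+3)!$. The number of coders needed is therefore asymptotic to $\ln m/\ln\ln m$.

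We also give explicit identification conditions for $3m+3$ coders, and a closed formula for four coders of suitably unequal skill whose recognition probabilities exceed $1/2$ and do not depend on the category.

## 1 Introduction

When several coders sort items into nominal categories, their agreement is taken as evidence that they are right. Some of it arises by chance, and the measures $\kappa$ [7], $\pi$ [17] and $S$ [5] make different assumptions about how much. Model-based approaches state such assumptions as a description of the coding process. See Aickin [1] for an early example and Moss [14] for a general framework.

In Schuster's model [16], a coder recognizes the true category with probability $\beta$ and otherwise draws a category from an unknown distribution $\mathbf p$. Schuster proves that three coders determine $\beta$ if at least two categories occur. He discusses three simplifications: the coders are identical, $\mathbf p$ does not depend on the item, and $\beta$ does not depend on the category. He considers the second one unrealistic, since an item typically suggests some wrong categories and excludes others. He also considers it indispensable, since an item-dependent $\mathbf p$ can absorb all agreement and leave $\beta=0$.

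The same difficulty arises in the Dawid–Skene model [8], where each coder has a confusion matrix. Its identifiability, up to a permutation of the true categories, rests on the independence of the coders given the true category [3, 12]. Items which mislead several coders in the same way violate this independence.

Item effects have been added through parametric random effects [15], item response models [10, 20, 21] and item-specific confusion parameters [22]. Identification results are available for particular parametric families, e.g. [23], or when the distribution of ratings is known separately for each instance [13]. Albert and Dodd [2] showed that different dependence models may fit about equally well and still give different accuracies. We are not aware of an identification result for general confusion matrices that leaves the law of unobserved item effects unspecified.

Here we drop all three of Schuster's simplifications together. His objection remains valid for identical coders (Proposition 1). For unequal coders it fails: a misleading item attracts weak coders more than strong ones, while the true category does the opposite. Provided that coder and item effects multiply, we obtain the following.

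- For generic parameters, $R\ge 6$ coders determine the prevalences and all confusion matrices if $m\le(R-1)!-(R-1)(R-2)$ (Theorem 2). No gold-standard items, covariates or better-than-chance assumption are used.
- For $m\ge(R+3)!$ the prevalences are not generically determined, even if the coder factors are known. This fixes the necessary number of coders up to an additive constant (Theorem 3).
- For $R\ge3m+3$, genericity can be replaced by explicit conditions, among models whose coders satisfy a rank condition (Theorem 1).
- If each coder has a single recognition probability above $1/2$, four suitably unequal coders determine their error rates from raw pairwise agreement (Proposition 2).

Several ideas are borrowed. The use of observed variation to separate a multiplicative random effect of unknown law is familiar from duration models [9]. Proposition 3 is the three-view argument of the method of moments [4], and the proof of Theorem 1 uses the centre of a cubic form [11]. In Theorem 2, one additional coder turns local into global uniqueness. This step is modelled on Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid [19].

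## 2 The Model

Let $C$ be a set of $m\ge2$ categories, and let $e_c$ denote the unit vectors of $\mathbb R^C$. An *item* is a pair $(\gamma,\mathbf p)$ consisting of a true category and a guessing distribution on $C$. Items are drawn independently from an arbitrary law, the *population*. We write $\tau_g=\mathbb P(\gamma=g)$.

Coder $r\in\{1,\dots,R\}$ is described by numbers $a_r(g,c)\ge0$, $c\ne g$. Given the item, the ratings $X_1,\dots,X_R$ are independent and
$$\mathbb P(X_r=c\mid \gamma=g,\mathbf p)=a_r(g,c)\,p_c\qquad(c\ne g).\tag{1}$$
The remaining probability, which we require to be nonnegative, goes to $g$. A population together with such coders is called a *model*.

If $a_r(g,c)\le1$, we may picture the coder as drawing a guess $Y_r$ from $\mathbf p$. A wrong guess $c$ is kept with probability $a_r(g,c)$, and otherwise the coder recognizes $g$. Schuster's model is the case $a_r(g,c)=1-\beta$ with constant $\mathbf p$. Constant uniform $\mathbf p$ with arbitrary coders gives all Dawid–Skene models. In general, items may be easy or hard, may exclude categories, and may mislead most coders.

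Two features of the model deserve comment. First, the product form (1) is a real assumption. It says that the ratio of two coders' probabilities of mistaking $g$ for $c$ is the same for all items of category $g$.

Second, the scale of $a$ is not observable. Multiplying $a_r(g,c)$ by $t$ for all $r$, and dividing $p_c$ by $t$ for all items of category $g$, leaves (1) unchanged. We call this a *rescaling*. The quantities to be determined are therefore $\tau$ and the confusion matrices
$$A_r(g,c)=\mathbb P(X_r=c\mid\gamma=g).$$
They also yield the reliability parameter when it has its usual meaning. Suppose that $a_r(g,c)=1-\beta_r$, that all $\tau_g>0$, and that guesses are uninformative on average, i.e. $\mathbb E(\mathbf p\mid\gamma=g)=\bar{\mathbf p}$ for all $g$. Then $A_r(g,c)=\beta_r\delta_{g,c}+(1-\beta_r)\bar p_c$, so
$$\beta_r=\frac{\operatorname{tr}A_r-1}{m-1}.$$

## 3 Inter-Coder Agreement and Accuracy

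We ask what is determined by the distribution $P$ of $(X_1,\dots,X_R)$. Given $\gamma=g$ and $\mathbf p$, the rating $X_r$ has distribution
$$\theta_r^g=e_g+\sum_{c\ne g}a_r(g,c)\,p_c\,(e_c-e_g).$$
We regard its entries $\theta^g_r(c)$ as polynomials in the $m-1$ variables $p_c$, $c\neq g$. For a polynomial $f$ in these variables put $\mu_g(f)=\mathbb E(f(\mathbf p)1_{\gamma=g})$. Then
$$P=\sum_g\mu_g(\theta_1^g\otimes\dots\otimes\theta_R^g)=\sum_g\sum_{|\alpha|\le R}\mu_g(p^\alpha)\,\Theta_{g,\alpha},\tag{2}$$
where $\Theta_{g,\alpha}$ is the coefficient of the monomial $p^\alpha$ in the tensor product. Let $\mathcal E_g$ be the span of the $\Theta_{g,\alpha}$. It depends only on the numbers $a_r(g,\cdot)$.

The *parameter vector* $(a,\mu)$ of a model consists of all $a_r(g,c)$ and all moments $\mu_g(p^\alpha)$ with $|\alpha|\le R$. It lies in the hyperplane $\sum_g\mu_g(1)=1$. A property of models holds *generically* if it holds outside the zero set of a polynomial that is not identically zero on this hyperplane.

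Call a population *smooth* if, for each $g$, we have $\tau_g>0$ and $\mathbf p$ has a density given $\gamma=g$. In this case $\mu_g(f_1f_2)$ is an inner product on the polynomials of degree at most $R$. Every linear functional on them therefore has the form $f\mapsto\mu_g(\varphi f)$ with a polynomial $\varphi$. Small polynomial reweightings of the population thus move $\mu$ in every direction of the hyperplane. In particular, the parameter vectors of models with smooth populations contain a nonempty open subset of the hyperplane.

We begin with a negative result.

**Proposition 1.** *Let the population be smooth and suppose that*
$$e_g^{\otimes R}\in\sum_{h\ne g}\mathcal E_h.\tag{3}$$
*Then there is a model with the same coders, the same $P$ and a larger $\tau_g$. Condition (3) holds for every $R$ and $g$ if the coders are identical and all their factors are positive.*

*Proof.* By (3) and the preceding remark, there are polynomials $\varphi_h$ with
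$$e_g^{\otimes R}=\sum_{h\ne g}\mu_h(\varphi_h\,\theta_1^h\otimes\dots\otimes\theta^h_R).$$
For small $\delta>0$, reweight the items of each category $h\ne g$ by $1-\delta\varphi_h(\mathbf p)>0$, and add mass $\delta$ at the item $(g,e_g)$. By (2), $P$ is unchanged, and hence so is the total mass.

For identical coders with positive factors, $\theta^h$ ranges over all vectors with sum $1$ as the $p_c$ range over $\mathbb R$. So each $\mathcal E_h$ is the space of all symmetric tensors. ∎

The situation changes as soon as the coders differ in skill. Write $d_{rs}=\mathbb P(X_r\ne X_s)$ and $\varepsilon_r=\mathbb P(X_r\ne\gamma)$.

**Proposition 2.** *Let $R=4$ and $a_r(g,c)=1-\beta_r$, where all $\beta_r>1/2$, $\beta_1\ne\beta_4$ and $\beta_2\ne\beta_3$. Let the population be arbitrary with $q:=\mathbb P(Y_r\ne\gamma)>0$. Put*
$$D=\frac{d_{12}d_{34}-d_{13}d_{24}}{d_{12}+d_{34}-d_{13}-d_{24}},\qquad \kappa_{rs}=1-\frac{d_{rs}}D.\tag{4}$$
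*Then, for distinct $r,s,t$,*
$$\varepsilon_r=D\left(1-\sqrt{\kappa_{rs}\kappa_{rt}/\kappa_{st}}\right).\tag{5}$$
*Among such models, $P$ also determines the law of each pair $(\gamma,X_r)$.*

*Proof.* We have $\varepsilon_r=(1-\beta_r)q$. Distinguishing which of two coders recognize the item gives
$$d_{rs}=\varepsilon_r+\varepsilon_s-\lambda\varepsilon_r\varepsilon_s,\qquad\lambda=\frac{2q-\mathbb P(Y_1\ne Y_2)}{q^2}.$$
The numerator of $\lambda$ is at least $\mathbb P(Y_1\ne\gamma,Y_2\ne\gamma)\ge q^2$. So $\lambda>0$, and $\lambda\varepsilon_r\le2(1-\beta_r)<1$.

From $1-\lambda d_{rs}=(1-\lambda\varepsilon_r)(1-\lambda\varepsilon_s)$ we obtain
$$(1-\lambda d_{12})(1-\lambda d_{34})=(1-\lambda d_{13})(1-\lambda d_{24}).$$
Thus the denominator of $D$ is $\lambda$ times its numerator. This denominator equals $-\lambda(\varepsilon_1-\varepsilon_4)(\varepsilon_2-\varepsilon_3)\ne0$. Hence $D=1/\lambda$, and (5) follows.

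Finally, the vector $Z=(\varepsilon_4e_{X_1}-\varepsilon_1e_{X_4})/(\varepsilon_4-\varepsilon_1)$ has conditional mean $e_\gamma$ given the item. So $\mathbb P(\gamma=g,X_r=c)=\mathbb E(Z_g1_{X_r=c})$ for $r=2,3$. For $r=1,4$ exchange the two pairs. ∎

The $\kappa_{rs}$ have the familiar chance-corrected form, but the chance disagreement $D$ is now obtained from a tetrad equation in the sense of Spearman [18]. For known $D$, (5) is the usual triple formula, cf. [6].

For general coders we need more notation. Let $L$ be the vector space with basis $\eta_{gc}$, $g,c\in C$, and let $L_g$ be the span of the $\eta_{gc}$, $c\in C$. Define
$$\xi=\eta_{\gamma\gamma}+\sum_{c\ne\gamma}p_c\,\eta_{\gamma c},\qquad M_j=\mathbb E(\xi^{\otimes j}),$$
and define linear maps $G_r$ by
$$G_r\eta_{gg}=e_g,\qquad G_r\eta_{gc}=a_r(g,c)(e_c-e_g)\quad(c\ne g).$$
Then $M_j\in\bigoplus_gL_g^{\otimes j}$, and the ratings of a set $S$ of coders have distribution
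$$P_S=\Big(\bigotimes_{r\in S}G_r\Big)M_{|S|}.\tag{6}$$

**Proposition 3.** *Let $V,V'$ be finite-dimensional vector spaces over a field. Let $M_j\in V^{\otimes j}$ and $M'_j\in V'^{\otimes j}$, $j=1,2,3$, be symmetric, with $M_2,M_2'$ nondegenerate. Let $G_i:V\to H_i$ and $G_i':V'\to H_i$ be linear maps, for at least three indices $i$, such that*
$$\Big(\bigotimes_{i\in I}G_i\Big)M_{|I|}=\Big(\bigotimes_{i\in I}G'_i\Big)M'_{|I|}\qquad(1\le|I|\le3).$$
*Assume that all $G_i$ are injective, and that either all $G_i'$ are injective or $\dim V'\le\dim V$. Then there is an isomorphism $T:V'\to V$ with $G_i'=G_iT$ for all $i$ and $M_j=T^{\otimes j}M'_j$ for $j=1,2,3$.*

*Proof.* For $i\ne l$, the contractions of $(G_i\otimes G_l)M_2$ in the second factor span $G_iV$. So $G_iV\subseteq G_i'V'$, and $G_i'$ is injective under either assumption. By symmetry the two images coincide. Hence $G_i'=G_iT_i$ with an isomorphism $T_i$.

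Cancelling the injective maps gives $M_2=(T_i\otimes T_l)M_2'$ for all $i\ne l$. Given $T_l$, this equation determines $T_i$. As there are at least three indices, all $T_i$ are equal. Cancelling in the remaining equations completes the proof. ∎

Let $a(g,c)=(a_r(g,c))_r\in\mathbb R^R$, and let $\mathbf 1\in\mathbb R^R$ be the all-ones vector. Consider the following conditions.

**(a)** For every set $S$ of $m+1$ coders, the map $z\mapsto(G_rz)_{r\in S}$ is injective on $L$.

**(b)** Any $m+1$ of the vectors $\mathbf 1$ and $a(g,c)$, $g\ne c$, are linearly independent.

**(c)** For each $g$ we have $\tau_g>0$, and the support of $\mathbf p$ given $\gamma=g$ contains two different points with all entries positive.

For $R\ge m+1$, generic coders satisfy (a) and (b). For (a) one example suffices: take a coder who never errs and, for each $g$, a coder with $a_r(g,\cdot)=1$ and all other factors zero. Condition (c) requires very little variation. A single nonconstant positive difficulty factor, multiplying fixed positive error rates, is enough.

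**Theorem 1.** *Let $R\ge3m+3$. Suppose that one model satisfies (a), (b) and (c), that a second model satisfies (a), and that both have the same $P$. Then they have the same $\tau$ and the same confusion matrices.*

*Proof.* Primes refer to the second model. The span of the support of $\xi$ is $V=\bigoplus_gV_g$ with $V_g\subseteq L_g$, and $M_2$ is nondegenerate on $V$. Define $V'$ and $V'_h$ likewise.

Divide the coders into three teams of at least $m+1$ members, and apply Proposition 3 to the stacked maps of the teams. This gives an isomorphism $T:V'\to V$ with $G_r'=G_rT$ on $V'$ and $M_j=T^{\otimes j}M_j'$ for $j\le 3$. We will show that $TV'_g=V_g$.

*A common refinement.* Let $\omega(z)=\sum_gz_{gg}$. Since $\omega(\xi)=1$, contracting $M_j$ with $\omega$ gives $M_{j-1}$. For an endomorphism $\Pi$ of $V$, let $\Pi^{(i)}$ denote its action on the $i$-th tensor factor. Call $\Pi$ *central* if $\Pi^{(i)}M_3$ does not depend on $i$. The projections $\Pi_g$ of the decomposition $\bigoplus V_g$ are central, and so are the projections $\Pi'_h$ of $\bigoplus TV_h'$.

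For central $\Pi,\Psi$ we have
$$(\Pi\Psi)^{(1)}M_3=\Pi^{(1)}\Psi^{(2)}M_3=\Pi^{(3)}\Psi^{(2)}M_3=\Pi^{(3)}\Psi^{(1)}M_3=(\Psi\Pi)^{(1)}M_3 .$$
Contracting the third factor with $\omega$ and using nondegeneracy shows $\Pi\Psi=\Psi\Pi$. Moving the two maps one at a time to another factor shows that the product is central.

Hence $\Pi_{gh}=\Pi_g\Pi_h'$ is a central projection onto $V_{gh}=V_g\cap TV_h'$, and $V=\bigoplus V_{gh}$. With $f_{gh}=\omega(\Pi_{gh}\xi)$, centrality gives
$$\mathbb E(f_{gh}^2\,\xi)=\Pi_{gh}M_1,\qquad \mathbb E(f_{gh}\,\xi\otimes\xi)=\Pi_{gh}^{(1)}M_2.\tag{7}$$
By the second equation, $\omega$ does not vanish identically on a nonzero $V_{gh}$.

*Comparison of coders.* For $z\in V$ let $z[c]=((G_rz)_c)_r\in\mathbb R^R$. If $z\in L_g$, then
$$z[c]=z_{gc}\,a(g,c)\quad(c\ne g),\qquad z[g]=z_{gg}\mathbf 1-\sum_{c\ne g}z_{gc}\,a(g,c).$$
If $z\in TV_h'$ and $c\ne h$, then $z[c]$ is a multiple of $a'(h,c)$. By (b), the map $z\mapsto z[g]$ is injective on $L_g$. Hence $\dim V_{gh}\le1$ for $g\ne h$.

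Moreover, for $z\in V_{gh}$ and $y\in V_{dh}$ with $d\neq g$,
$$c\notin\{d,h\}\ \text{ and }\ z[c]\ne0\quad\Longrightarrow\quad y_{dc}=0.\tag{8}$$
Indeed, $y[c]=y_{dc}\,a(d,c)$ is then a multiple of $z[c]$, which lies in the span of $\mathbf 1$ and the $a(g,\cdot)$. So (8) follows from (b).

*Matching the categories.* Let $B_g$ be the event that $\gamma=g$ and all entries of $\mathbf p$ are positive. Call $(g,h)$ *positive* if $\mathbb P(B_g,\ f_{gh}\ne0)>0$. By (7), $V_{gh}$ then contains a vector $z$ whose $m$ coordinates in $L_g$ are all positive. Such a vector has $z[c]\ne0$ for every $c$.

Since $\sum_hf_{gh}=1$ on $B_g$, each $g$ is the first entry of a positive pair. Each $h$ is the second entry of at most one. For if $(g,h)$ and $(d,h)$ were two such pairs, we could assume $g\ne h$, and (8) with $c=g$ would fail. So the positive pairs are $(g,\pi(g))$ for a permutation $\pi$.

Suppose that $\pi(g)\ne g$. Apply (8) to a positive vector of $V_{\pi^{-1}(g),g}$ and any $y\in V_{gg}$. This gives $y_{gc}=0$ for all $c\ne g$. Hence $\dim V_{gh}\le1$ for every $h$, including $h=g$, and $\omega$ is injective on each of these spaces.

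On $B_g$ we have $f_{gh}=0$, and therefore $\Pi_{gh}\xi=0$, almost surely for all $h\ne\pi(g)$. So $\xi$ lies on the line $V_{g,\pi(g)}$ and satisfies $\omega(\xi)=1$. It is thus almost surely constant on $B_g$, contradicting (c).

Hence $\pi$ is the identity. If $V_{gh}\ne0$ for some $g\ne h$, then (8) with $c=g$ and $d=h$ contradicts the positivity of $(h,h)$. So $V_g=TV_g'$ for all $g$. The vector $(\mathbb P(\gamma=g,X_r=c))_c=G_r\Pi_gM_1$ is therefore the same in both models. ∎

Theorem 1 uses only the agreement of up to three coders. Higher orders permit far fewer coders. The reason is that $j$ different categories can be distributed among $j$ coders in $j!$ ways, and these patterns involve only a few item moments.

To make this precise, let $U\subseteq C$ have $j$ elements. For an arrangement $x=(x_1,\dots,x_j)$ of $U$ put
$$u_{g,r}(x)=1_{x_r=g}\prod_{s\ne r}a_s(g,x_s)\quad(g\in U,\ r\le j),\qquad u_g(x)=\prod_{s\le j}a_s(g,x_s)\quad(g\notin U).$$
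Writing $p^U=\prod_{c\in U}p_c$, we have
$$\prod_{s\le j}\theta_s^g(x_s)=\begin{cases}p^{U\setminus g}\sum_{r\le j}u_{g,r}(x)\,\theta_r^g(g),&g\in U,\\ p^U\,u_g(x),&g\notin U.\end{cases}\tag{9}$$

**Proposition 4.** *Let $j\ge4$. For generic $a$, the $j^2$ vectors $u_{g,r}\in\mathbb R^{j!}$ are linearly independent. If $m\le j!-j(j-1)$, they remain independent together with the $m-j$ vectors $u_g$.*

*Proof.* We first construct words $W_g$, $g\in U$, where $W_g$ is an arrangement of $U\setminus g$, with the following property: for $g\ne h$, deleting $h$ from $W_g$ and deleting $g$ from $W_h$ give different words. For $j=4$ take
$$W_1=432,\quad W_2=341,\quad W_3=214,\quad W_4=123.$$
To add a letter $z$, choose for $W_z$ an arrangement of the old letters that is not obtained by inserting some $g$ into $W_g$. This is possible because $j^2<j!$. Then append $z$ to the old words.

Now let $a_s(g,c)=1$ if $c$ stands in position $s$ or $s-1$ of $W_g$, and let $a_s(g,c)=0$ otherwise. Then $u_{g,r}$ is the indicator of the single word obtained by inserting $g$ into $W_g$ at position $r$. These $j^2$ words are different. So the $u_{g,r}$ are independent for this $a$, and hence for generic $a$.

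The entries of $u_g$ are distinct monomials in variables that occur in none of the other vectors. So $u_g$ can be chosen outside any given proper subspace. We can add these vectors one at a time as long as $j^2+m-j\le j!$. ∎

We now regard (2), for $n$ coders, as a polynomial map $(a,\mu)\mapsto P$ without any constraint on the variables. Two kinds of vectors lie in the kernel of its Jacobian.

- The $m(m-1)$ *infinitesimal rescalings* are the derivatives at $t=1$ of $a(g,c)\mapsto t\,a(g,c)$, $\mu_g(p^\alpha)\mapsto t^{-\alpha_c}\mu_g(p^\alpha)$.
- The $\binom m2$ *exchanges* alter only $\mu_g(p_c^n)$ and $\mu_c(p_g^n)$. They exist because the coefficients of both moments in (2) are multiples of $(e_c-e_g)^{\otimes n}$.

These $3\binom m2$ vectors are linearly independent when no $a_r(g,c)$ vanishes.

**Proposition 5.** *Let $n\ge5$ and $m\le n!-n(n-1)$. At a generic point, the infinitesimal rescalings and the exchanges span the kernel of the Jacobian.*

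*Proof.* It suffices to find one point where the kernel has dimension at most $3\binom m2$. Order the categories. For $g<c$ put $\mu_g(p_c^2)=\mu_c(p_g^3)=1$, and let all other moments vanish. This point need not come from a population.

We attach a subset of $C$ as a *label* to each row and column of the Jacobian.

- The row $x\in C^n$ has the label $\{x_1,\dots,x_n\}$.
- The column of $\mu_g(p^\alpha)$ has the label $\{g\}\cup\{c:\alpha_c>0\}$.
- The column of $a_r(g,c)$ has the label $\{g,c\}$.

At our point, a column vanishes in every row whose label is not contained in its own. Form one block for each label $U$ with $|U|<n$, and one block from all labels with $|U|\ge n$. The Jacobian is then block triangular, so its rank is at least the sum of the ranks of the diagonal blocks.

We show that, for generic $a$, each diagonal block with $|U|=2$ has a kernel of dimension at most $3$, and all other diagonal blocks have independent columns. Each block may be examined at its own $a$, since finitely many generic conditions hold simultaneously. For $U=\{g\}$ the only column is $e_g^{\otimes n}$, and there is nothing to prove.

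*Two categories.* Let $U=\{0,1\}$ with $0<1$. Write $a_r=a_r(0,1)$, $b_r=a_r(1,0)$, $a_S=\prod_{r\in S}a_r$ and $b_S=\prod_{r\in S}b_r$. The block has $4n$ columns. We must show that these, together with $e_0^{\otimes n}$ and $e_1^{\otimes n}$, span a space of dimension at least $4n-1$.

Let $[S]$ be the tensor product with $e_1-e_0$ in the positions of $S$ and $e_0$ elsewhere, and give it degree $|S|$. The columns of $\mu_0(p_1^i)$ and $\mu_1(p_0^i)$ are
$$\sum_{|S|=i}a_S[S]\qquad\text{and}\qquad(-1)^i\sum_{|S|=i}b_S\sum_{S'\supseteq S}[S'].$$
The column of $a_r$ is the derivative of the first expression for $i=2$. The column of $b_r$ is the derivative of the second for $i=3$. Using also $e_0^{\otimes n}$ and $e_1^{\otimes n}-e_0^{\otimes n}$, we find vectors whose lowest-degree parts are, up to sign:

| degree | lowest-degree parts | number |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $\mathbf 1,\ (a_r),\ (b_r)$ | $3$ |
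| $2$ | the $n$ partial derivatives of $(a_S)$, and $(b_S)$ | $n+1$ |
| $3$ | the $n$ partial derivatives of $(b_S)$, and $(a_S)$ | $n+1$ |
| $4,\dots,n-1$ | $(a_S),\ (b_S)$ | $2$ each |
| $n$ | $a_1\cdots a_n$ | $1$ |

The vectors in each degree are generically independent. Only degrees $2$ and $3$ need an argument. We have $\sum_r y_ra_r\,\partial a_S/\partial a_r=a_S\sum_{r\in S}y_r$. These sums vanish for all sets $S$ of a fixed size strictly between $0$ and $n$ only if $y=0$. So the $n$ derivatives are independent.

They span a proper subspace, because $\binom n2,\binom n3>n$. The remaining vector consists of distinct monomials in other variables, so it generically lies outside that subspace. The numbers in the table add up to $4n-1$, as required.

*Relations in the blocks with $3\le|U|<n$.* A relation among the columns of such a block is a family of linear functionals $\nu_g$, $g\in U$, with
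$$\sum_{g\in U}\nu_g\Big(\prod_{s\le n}\theta^g_s(x_s)\Big)=0\quad\text{for all $x$ with label $U$}.\tag{10}$$
Here $\nu_g$ vanishes on every monomial whose set of variables is not $U\setminus g$. We may therefore put $p_c=0$ for $c\notin U$. For generic $a$ and each $s$, the polynomials $\theta_s^g(c)$, $c\in U$, then span all affine polynomials in the remaining variables.

*Three categories.* Write $U=\{1,2,3\}$, with addition modulo $3$. First consider only four coders. The columns belong to the monomials $p_{g+1}^ip_{g+2}^l$ with $i,l\ge1$ and $i+l\le4$. Put $a_s(g,g+1)=t^s$ and $a_s(g,g+2)=t^{-s}$. After division by a power of $t$, the column $(g;i,l)$ converges as $t\to0$ to
$$(e_{g+1}-e_g)^{\otimes i}\otimes e_g^{\otimes(4-i-l)}\otimes(e_{g+2}-e_g)^{\otimes l}.$$
This tensor is supported on words in which every letter $g+1$ precedes every letter $g+2$. Consider the following six rows.

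| $(i',l')$ | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(3,1)$ | $(2,2)$ | $(1,3)$ |
|---|---|---|---|---|---|---|
| word | 2113 | 2213 | 2133 | 2123 | 1231 | 2313 |

Each word has a $1$ before a $3$ and a $2$ before a $1$. So the limit columns with $g=2,3$ vanish in these rows. The limit column $(1;i,l)$ is nonzero in row $(i',l')$ exactly if $i\ge i'$ and $l\ge l'$, which gives a nonsingular triangular matrix.

Thus no relation among the limit columns involves $g=1$. By cyclic symmetry there is no relation at all. The columns are therefore independent for small $t$, and hence generically.

For $n$ coders, fix $x_5,\dots,x_n\in U$ in (10) and let $(x_1,\dots,x_4)$ run through the words with label $U$. The case of four coders gives
$$\nu_g\Big(p_{g+1}p_{g+2}\,f\prod_{s>4}\theta_s^g(x_s)\Big)=0\qquad(\deg f\le2).$$
Varying $x_5,\dots,x_n$ shows that $\nu_g=0$.

*The case $4\le j=|U|<n$.* Fix $x_{j+1},\dots,x_n\in U$ and let $(x_1,\dots,x_j)$ run through the arrangements of $U$. By (9), (10) and Proposition 4,
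$$\nu_g\Big(p^{U\setminus g}\,\theta_r^g(g)\prod_{s>j}\theta_s^g(x_s)\Big)=0\qquad(g\in U,\ r\le j).$$
Generically, the $j$ polynomials $\theta_r^g(g)=1-\sum_{c\in U\setminus g}a_r(g,c)p_c$ span the affine polynomials in $j-1$ variables. So $\nu_g$ vanishes on all multiples of $p^{U\setminus g}$ of degree at most $n$, and $\nu_g=0$.

*The last block.* A relation now consists of functionals $\nu_g$, $g\in C$, supported on monomials with at least $n-1$ different variables. The rows are the arrangements of the sets $U$ of size $n$. For each such $U$, equation (9) and the second part of Proposition 4 give
$$\nu_g(p^U)=0\quad(g\notin U),\qquad\nu_g\big(p^{U\setminus g}\theta_r^g(g)\big)=0\quad(g\in U,\ r\le n).$$
By the first family of equations, every $\nu_g$ vanishes on all monomials with $n$ different variables. So we may put $p_c=0$ for $c\notin U$ in the second family. As in the previous case, $\nu_g$ then vanishes on all multiples of $p^{U\setminus g}$ of degree at most $n$. Hence $\nu_g=0$. ∎

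Proposition 5 is a local statement. One more coder gives our main result.

**Theorem 2.** *Let $R\ge6$ and $2\le m\le(R-1)!-(R-1)(R-2)$. There are polynomials $\Delta$ and $F_{g,S,x}$ in the entries of $P$ with the following properties.*

1. *$\Delta(P)\ne0$ holds generically.*
2. *Every model satisfies*
$$\Delta(P)\;\mathbb P(\gamma=g,\ X_r=x_r\text{ for all }r\in S)=F_{g,S,x}(P)\tag{11}$$
*for all $g\in C$, all proper subsets $S$ of the coders and all $x\in C^S$.*

*In particular, whenever $\Delta(P)\ne0$, all models that produce $P$ have the same prevalences and the same confusion matrices on the categories that occur.*

*Proof.* Treat the $a_r(g,c)$ and the moments of order at most $R$ as independent indeterminates over $\mathbb Q$. Let $\Omega$ be an algebraic closure of $\mathbb Q(a,\mu)$. Inside $\Omega$, let $\mathbb K$ be the algebraic closure of $\mathbb Q(\mu)$, and let $\Omega_r$ be that of $\mathbb Q(\mu,a_r)$.

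We first remove the rescalings. Within category $g$ put
$$\bar p_{gc}=\mu_g(p_c)/\mu_g(1),\qquad w_c=p_c/\bar p_{gc}.$$
Then $A_r(g,c)=a_r(g,c)\bar p_{gc}$ for $c\ne g$. In this proof, form $G_r$ and $M_j$ with $A_r$ and $w$ in place of $a_r$ and $p$, and take $L$ over $\mathbb K$. Equations (2) and (6) remain valid after this substitution, and
$$M_1=\sum_g\tau_g\sum_c\eta_{gc},\qquad\tau_g=\mu_g(1).\tag{12}$$
The $A_r(g,c)$, $c\ne g$, are algebraically independent over $\mathbb K$.

Let $\sigma$ be an automorphism of $\Omega$ that fixes $\mathbb Q(P)$, and denote images under $\sigma$ by primes. We show that $\sigma$ fixes the probabilities in (11).

*Step 1: separating the coders.* Let $S$ be a set of $n=R-1$ coders. The entries of $M_1,M_2,M_3$ and of $A_r$, $r\in S$, are invariant under rescalings and do not involve moments of order $n$. By Proposition 5, their differentials lie in the span of the differentials of the entries of $P_S$. By the Jacobian criterion, they are algebraic over $\mathbb Q(P_S)$.

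Since $\sigma$ fixes $P_S$, their images are also algebraic over $\mathbb Q(P_S)$, and hence over $\mathbb K(a_s:s\in S)$.

An element that is algebraic over each of two subsets of an algebraically independent set is algebraic over their intersection. Letting $S$ vary, we conclude that $M_1',M_2',M_3'$ have entries in $\mathbb K$ and that $A_r'$ has entries in $\Omega_r$.

*Step 2: a single coder acts like a team.* Regard $G_r$ and $G_r'$ as $\mathbb K$-linear maps $L\to\Omega_r^C$. The map $G_r$ is injective, because $1$ and the $A_r(g,c)$, $c\ne g$, are linearly independent over $\mathbb K$.

Algebraically independent extensions of an algebraically closed field are linearly disjoint [24, Ch. VIII, §4]. Thus the multiplication map $\Omega_r\otimes_{\mathbb K}\Omega_s\otimes_{\mathbb K}\Omega_t\to\Omega$ is injective for distinct $r,s,t$. Consequently, for $|S|\le3$, the equations $P_S=P_S'$ written in the form (6) hold in the tensor products over $\mathbb K$ of the spaces $\Omega_r^C$.

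The matrix $M_2$ is nonsingular, since it is so for a smooth population. Hence $M_2'$ is nonsingular as well. Proposition 3, with $V=V'=L$, gives $T\in GL(L)$ such that
$$G_r'=G_rT,\qquad M_j=T^{\otimes j}M_j'\quad(j=1,2,3).$$

*Step 3: $T$ is the identity.* Since $G_r'\eta_{gg}=e_g=G_r\eta_{gg}$, we have $T\eta_{gg}=\eta_{gg}$. Let $Q_g$ be the matrix obtained by contracting $M_3$ with the covector $M_2^{-1}\eta_{gg}$. Then $Q_g=TQ_g'T^{\mathsf T}$. By the block structure of the moments, the columns of $Q_g$ and $Q_g'$ lie in $L_g$.

We claim that $Q_g$ has rank $m$. It suffices to check this for one population with nonsingular $M_2$. In category $g$, let $\xi$ take $m$ linearly independent values $\xi_i$ with masses $\rho_i>0$. Choose them so that $\eta_{gg}=\sum_i\lambda_i\xi_i$ with all $\lambda_i\ne0$, which holds for $m$ guessing distributions in general position. Then $\xi_i^{\mathsf T}M_2^{-1}\eta_{gg}=\lambda_i/\rho_i$. So $Q_g=\sum_i\lambda_i\xi_i\xi_i^{\mathsf T}$, which has rank $m$.

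It follows that $L_g\subseteq TL_g$, and hence $TL_g=L_g$. For $c\ne g$, the vector $T\eta_{gc}$ thus lies in $L_g$, and $G_r$ maps it to a multiple of $e_c-e_g$. The vectors $G_r\eta_{gd}$, $d\in C$, form a basis of $\Omega^C$. So $T\eta_{gc}$ is a multiple of $\eta_{gc}$, and $T$ is diagonal.

Now compare coordinates in $M_1=TM_1'$, using (12). The coordinate $gg$ gives $\tau_g'=\tau_g$. The other coordinates then give $T=I$. Hence $A_r'=A_r$ for all $r$.

*Step 4: conclusion.* Since $A'=A$ and $P'=P$, the differences $\mu_g(w^\alpha)'-\mu_g(w^\alpha)$ form a linear relation among the tensors $\Theta_{g,\alpha}$ evaluated at $A$. By Proposition 5 with $n=R$, every such relation is a combination of exchanges. So $\sigma$ fixes $\mu_g(w^\alpha)$ for $|\alpha|<R$. The probabilities in (11) are polynomials in these moments and the $A_r$, so they are fixed too.

In an algebraically closed field of characteristic zero, an element fixed by all automorphisms over a subfield belongs to that subfield. Thus the probabilities lie in $\mathbb Q(P)$. Clearing a common denominator gives (11) as a polynomial identity in $(a,\mu)$, with $\Delta(P)$ a nonzero polynomial. Being an identity, it holds for every model.

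Both $P$ and the probabilities in (11) are linear in $\mu$. Passing to homogeneous components, we may therefore assume that $\Delta(P)$ is homogeneous in $\mu$. It then does not vanish identically on the hyperplane $\sum_g\mu_g(1)=1$. ∎

So six coders generically suffice for up to 100 categories, seven for up to 690, and eight for up to 4998. The condition $\Delta(P)\ne0$ concerns only the observable distribution, and no genericity is required of a competing model. One may now ask whether a fixed number of coders works for all $m$. The answer is negative, and factorial growth is the right order.

**Theorem 3.**

1. *If $m\ge(R+3)!$, then generic coders satisfy (3) for every $g$. For such coders and a smooth population, no $\tau_g$ is determined by $P$, even if $a$ is known.*
2. *Let $R^*(m)$ be the least number of coders for which $P$ generically determines $\tau$. If $(k-1)!<m\le k!$ with $k\ge4$, then*
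$$k-3\le R^*(m)\le k+2.$$
*In particular, $R^*(m)\sim\ln m/\ln\ln m$.*

*Proof.* Fix a category $h$. We claim that there are $R!$ choices of the factors $a_r(h,\cdot)$ whose spaces $\mathcal E_h$ together span $(\mathbb R^C)^{\otimes R}$.

Number the categories $0,\dots,m-1$ with $h=0$, and put $v_0=e_0$ and $v_c=e_c-e_0$ for $c\neq 0$. For a permutation $\pi$ of the coders let $a_r(h,c)=t^{\pi(r)c}$. Then
$$\Theta_{h,\alpha}=\sum_x t^{\sum_r\pi(r)x_r}\,v_{x_1}\otimes\dots\otimes v_{x_R},$$
where $x$ runs through the words with $\alpha_c$ letters $c$ for each $c\ne0$. By the rearrangement inequality, the exponent is largest for exactly one word, namely the one that is nondecreasing in the order $\pi$. Its term dominates as $t\to\infty$.

Every word is nondecreasing in some order. So the normalized limits include a basis, and the claim holds for large $t$.

It follows that, given a subspace of codimension $d$, adding one of these $R!$ spaces reduces the codimension to at most $(1-1/R!)d$. Do this successively for the $m-1$ categories $h\ne g$, whose factors can be chosen independently. The codimension of $\sum_{h\ne g}\mathcal E_h$ is then at most
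$$m^R(1-1/R!)^{m-1}<\exp\big(R\ln m-(m-1)/R!\big).$$
So the codimension is zero if $m-1\ge R\cdot R!\,\ln m$. This inequality holds at $m=(R+3)!$, where $\ln m\le(R+2)\ln(R+3)\le(R+2)(R+1)$. It holds for larger $m$ because $(m-1)/\ln m$ is increasing.

Thus the spaces $\mathcal E_h$, $h\ne g$, span everything for one $a$, and hence for generic $a$. Proposition 1 completes the proof of part 1.

For part 2, if $R\le k-4$ then $(R+3)!<m$. By part 1, identification fails on a nonempty open set of parameter vectors. For $R=k+2$, Theorem 2 applies because $k!\le(k+1)!-(k+1)k$. The asymptotic statement follows from Stirling's formula. ∎

## 4 Estimation and a Numerical Example

In an experiment with $N$ items, $P$ is replaced by the table $\hat P$ of relative frequencies. If $\Delta(P)\ne0$, the delta method shows that $F_{g,S,x}(\hat P)/\Delta(\hat P)$ is a consistent and asymptotically normal estimator, with error of order $N^{-1/2}$. The same holds for (4) and (5) under the assumptions of Proposition 2.

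These are asymptotic statements, and we have not run simulations. The proof of Theorem 2 does not give a practical expression for $\Delta$, and we do not know whether six is the least possible number of coders.

The exceptional set also contains familiar models. It includes smooth populations rated by identical coders with positive factors, by Proposition 1. It includes models without item variation, since the true categories of a Dawid–Skene model can be permuted. Thus variation among the items is needed to name the categories. Near these cases the estimates may require many items.

We close with an exact calculation for Proposition 2. Let two categories be equally frequent. In each, let 80% of the items be obvious, with $\mathbf p=e_\gamma$, and let 20% be misleading, with $\mathbf p$ concentrated on the wrong category. For $\beta=(0.9,0.8,0.7,0.6)$ the error rates are $(0.02,0.04,0.06,0.08)$, and the disagreement rates are:

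| $d_{12}$ | $d_{13}$ | $d_{14}$ | $d_{23}$ | $d_{24}$ | $d_{34}$ |
|---|---|---|---|---|---|
| 0.052 | 0.068 | 0.084 | 0.076 | 0.088 | 0.092 |

All marginal distributions are uniform, so $\kappa$, $\pi$ and $S$ all set the chance disagreement to $0.5$. With this value in place of $D$, formula (5) for coders $2,3,4$ gives $\varepsilon_4\approx0.055$ and misses almost a third of that coder's errors. Formula (4) instead gives $D=0.1$. Then $\kappa_{23}=0.24$, $\kappa_{24}=0.12$ and $\kappa_{34}=0.08$, and (5) returns the true value $\varepsilon_4=0.08$.
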